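# SUBSPACE SPLITTING & ONE UNUSED ROW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace splitting asks which entries of a vector come from which of several known subspaces. A. Pimentel-Alarcón and D. Pimentel-Alarcón showed that, for generic data, this can be decided exactly when each subspace contributes more entries than its dimension. We give a simpler proof. A false match between the vector and a subspace must involve a row of the subspace's basis that played no part in generating the vector. The determinant that tests the match is an affine function of this row with a nonzero constant term, so it almost surely does not vanish. The proof is self-contained, and treats outliers and entries from other subspaces in a single case.

## 1 INTRODUCTION

Many models of high-dimensional data assign each sample to one low-dimensional subspace. Sometimes, however, a single sample has several sources, as with the ratings from a shared account or the reads from a microbial community. To describe such data, A. Pimentel-Alarcón and D. Pimentel-Alarcón [1] introduced *mixed-features vectors*, in which different groups of coordinates follow different subspaces. They named the task of recovering these groups *subspace splitting* (SS), and their main theorem determines when it is possible.

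Their proof derives a consistency equation involving the bases and coefficients of all the subspaces, and argues that this equation fails for mixed sets of entries. This paper freezes everything except one row of one basis, which reduces the matter to the identity

$$
\det\begin{bmatrix}\mathbf A&\mathbf b\\ \mathbf 0&c\end{bmatrix}=c\,\det\mathbf A .
$$

As a result, (i) no matrix is inverted and no coefficient vector is computed, (ii) the origin of the foreign entries is irrelevant, and (iii) each group is recovered directly as a union of matches.

## 2 PROBLEM STATEMENT AND FUNDAMENTAL THEORY

For $k=1,\dots,K$, let $\mathbb U^k\subset\mathbb R^d$ be a subspace of dimension $r_k\ge1$, with basis $\mathbf U^k\in\mathbb R^{d\times r_k}$. A set of indices in a subscript selects those coordinates or rows. Let $P=(\Omega_0,\Omega_1,\dots,\Omega_K)$ be a labeled partition of $[d]=\{1,\dots,d\}$, with empty blocks allowed. A mixed-features vector is a vector $\mathbf x\in\mathbb R^d$ with $\mathbf x_{\Omega_k}\in\mathbb U^k_{\Omega_k}$ for every $k\geq 1$. Its entries in $\Omega_0$ are *outliers*, and the rest are *inliers*. The *data* are $(\mathbb U^1,\dots,\mathbb U^K,\mathbf x)$, and the unknown is $P$.

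**Example 1.** *Take*

$$
\mathbf U^1=\begin{bmatrix}1\\2\\3\\1\\2\end{bmatrix},\qquad
\mathbf U^2=\begin{bmatrix}2\\1\\1\\3\\5\end{bmatrix},\qquad
\mathbf x=\begin{bmatrix}3\\6\\2\\6\\7\end{bmatrix}.
$$

*Here $\mathbf x$ equals $3\mathbf U^1$ on $\Omega_1=\{1,2\}$ and $2\mathbf U^2$ on $\Omega_2=\{3,4\}$. Its last entry is an outlier.*

We work under the two assumptions of [1].

**A1** The subspaces are independent, and each is uniformly distributed on its Grassmannian.

**A2** Given the subspaces, the pieces $\mathbf x_{\Omega_1},\dots,\mathbf x_{\Omega_K}$ are independent, and each $\mathbf x_{\Omega_k}$ has a Lebesgue density on $\mathbb U^k_{\Omega_k}$.

The statement in [1] leaves the distribution of the outliers unspecified. Some convention is necessary, because an outlier tailored to extend one of the pieces could not be told from an inlier. We adopt a permissive one.

**A0** Given the subspaces and the inliers, $\mathbf x_{\Omega_0}$ has a density with respect to some fixed probability measure $\nu$.

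Since $\nu$ is arbitrary, the outliers may be any fixed numbers. They may have any joint distribution independent of the rest of the data, as in the experiments of [1]. They may even depend on the rest of the data, provided they have a conditional Lebesgue density.

Fix $d$, $K$ and $r_1,\dots,r_K$. A *model* is a partition together with a distribution of the data satisfying **A0**–**A2**. One can *identify* the partition $P$ of a model if some measurable function of the data returns $P$ with probability 1 under that model, and with probability 0 under every model with a different partition. The main theorem of [1] then reads as follows.

> **Theorem 1.** *Consider any model in which $\Omega_1,\dots,\Omega_K$ are nonempty. Its partition can be identified if and only if $|\Omega_k|>r_k$ for all $k=1,\dots,K$.*

The next example shows the idea of the proof.

**Example 2.** *In Example 1, ask whether the mixed pair $\{1,3\}$ agrees with $\mathbb U^1$. The third entry of $\mathbf U^1$ was not used to build $\mathbf x$, so we may replace it by any $t$ and leave $\mathbf x$ as it is. Agreement then requires*

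$$
\det\begin{bmatrix}1&3\\ t&2\end{bmatrix}=2-3t=0 .
$$

*This affine equation fails at $t=0$, so it fails for all but at most one $t$.*

**Remark 1.** *The nondegeneracy conventions cannot simply be dropped. Two zero-dimensional subspaces are indistinguishable, however many entries they contribute. Likewise, an empty block is identifiable by elimination when identifiable blocks already cover $[d]$.*

Call $S\subset[d]$ a *$k$-match* if $|S|=r_k+1$, no entry of $\mathbf x_S$ is zero, and

$$
\det\begin{bmatrix}\mathbf U^k_S&\mathbf x_S\end{bmatrix}=0. \tag{1}
$$

A change of basis multiplies this determinant by a nonzero number, so the matches depend only on the data. Theorem 1 rests on one lemma. The proofs appear in Appendix A.

**Lemma 1.** *In every model, with probability 1, the $k$-matches are exactly the subsets of $\Omega_k$ with $r_k+1$ elements, for every $k\ge1$.*

Well-posedness can also be phrased as the uniqueness of a best fit. Lemma 1 gives this version too, even with missing entries.

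**Corollary 1.** *Suppose $\mathbf x$ is observed on a fixed set $\Omega$ with $|\Omega_k\cap\Omega|>r_k$ for every $k\ge1$. With probability 1, $\Omega_k\cap\Omega$ is the unique largest set $T\subset\Omega$ such that $\mathbf x_T$ has no zero entries and lies in $\mathbb U^k_T$. In particular, without outliers or missing entries, there is only one way to split $[d]$ into sets $T_1,\dots,T_K$ with $\mathbf x_{T_k}\in\mathbb U^k_{T_k}$ for every $k$.*

## 3 RELATED WORK

The closest work is [1], which contains the only earlier proof of Theorem 1 that we know of. Its Lemma 2 takes $r_k+1$ equations, solves $r_k$ of them by inverting a block, and substitutes into the last. It then expands each entry in the basis of its own subspace. The result is a rational equation in the bases and coefficients (equation 2 there), whose failure for mixed sets is attributed to their independence. That step needs the equation not to hold identically, which is left implicit, and the expansion does not cover outliers. The argument is then extended to larger sets, and each block is recovered by finding a match, solving for its coefficients, and inspecting the residual.

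Our Lemma 1 is the counterpart of that lemma, and (1) is the same consistency condition with its denominator cleared. The simplification lies in the choice of variable. Viewed as a function of one unused row, the condition is affine, and evaluating it at zero shows that it is nontrivial. This removes the expansion and covers outliers. Taking the union of the matches removes the extension to larger sets and the coefficient recovery. Our converse uses the same observation as [1], namely that a block with at most $r_k$ entries can be confused with outliers.

Testing small subsets for consistency is the principle of RANSAC [2], which was applied to robust PCA under genericity assumptions in [3]. In robust subspace recovery, Hardt and Moitra [4, Condition 2.1] and Arias-Castro and Wang [5, Assumption 1] take as a hypothesis that small linear dependencies arise only among inliers. Lemma 1 verifies a property of this kind for the rows of $[\mathbf U^k\ \ \mathbf x]$. The largest-fit formulation in Corollary 1 appears in mixture matrix completion [6], and a similar threshold of one extra measurement is known in compressed sensing [7]. Finally, conditioning on all rows but one is the standard way to show that a Gaussian matrix is invertible. Our proof invokes no result from these papers.

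**Remark 2.** *This paper concerns the noiseless theorem of [1]. It makes no claim about the noisy extension or the algorithms given there. As in [1], the identifying rule uses exhaustive search.*

## REFERENCES

[1] A. Pimentel-Alarcón and D. Pimentel-Alarcón, *Mixed-features vectors and subspace splitting*, International Conference on Learning Representations, 2021.

[2] M. Fischler and R. Bolles, *Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography*, Communications of the ACM, 1981.

[3] D. Pimentel-Alarcón and R. Nowak, *Random consensus robust PCA*, Electronic Journal of Statistics, 2017.

[4] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, Conference on Learning Theory, 2013. arXiv:1211.1041.

[5] E. Arias-Castro and J. Wang, *RANSAC algorithms for subspace recovery and subspace clustering*, arXiv:1711.11220, 2017.

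[6] D. Pimentel-Alarcón, *Mixture matrix completion*, Advances in Neural Information Processing Systems, 2018.

[7] D. Baron, M. Duarte, M. Wakin, S. Sarvotham and R. Baraniuk, *Distributed compressive sensing*, arXiv:0901.3403, 2009.

## A PROOFS

Only null sets matter, so we first replace a given model by its *Gaussian version*. Draw the matrices $\mathbf U^1,\dots,\mathbf U^K$ and a vector $\mathbf g\in\mathbb R^d$ with i.i.d. $\mathcal N(0,1)$ entries. Independently draw $\mathbf x_{\Omega_0}\sim\nu$, and for $k\ge1$ set

$$
\mathbf x_{\Omega_k}:=\text{the orthogonal projection of }\mathbf g_{\Omega_k}\text{ onto }\mathbb U^k_{\Omega_k}. \tag{2}
$$

Almost surely, every minor of every $\mathbf U^k$ is nonzero. By rotation invariance, the column spans satisfy **A1**. Given the subspaces, the pieces (2) are independent and have everywhere positive densities on the spaces $\mathbb U^k_{\Omega_k}$. So by **A2** and **A0**, the original conditional law of $\mathbf x$ has a density with respect to the new one. Integrating over the subspaces gives:

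$(\ast)$ *An event determined by the data that has probability 0 in the Gaussian version also has probability 0 in the original model.*

*Proof.* (Lemma 1) By $(\ast)$, we may work in the Gaussian version. There are finitely many pairs $(k,S)$ with $|S|=r_k+1$, so it suffices to treat one.

Suppose $S\subset\Omega_k$. Then $\mathbf x_S$ lies in the column span of $\mathbf U^k_S$, so (1) holds. For $i\in S$, the equation $x_i=0$ defines a proper subspace of $\mathbb U^k_{\Omega_k}$, because row $i$ of $\mathbf U^k$ is nonzero. Hence $x_i\ne0$ almost surely, and $S$ is a $k$-match.

Otherwise, pick $i\in S\setminus\Omega_k$. Let $B=S\setminus\{i\}$, and let $\mathbf u$ be row $i$ of $\mathbf U^k$. The construction of $\mathbf x$ uses only those rows of $\mathbf U^k$ indexed by $\Omega_k$. Therefore $\mathbf u$ remains standard Gaussian after conditioning on $\mathbf x$ and $\mathbf U^k_B$. Up to sign, the determinant in (1) is the affine function

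$$
f(\mathbf u)=\det\begin{bmatrix}\mathbf U^k_B&\mathbf x_B\\ \mathbf u&x_i\end{bmatrix},
\qquad\text{with}\qquad f(\mathbf 0)=x_i\det\mathbf U^k_B .
$$

If $x_i=0$, then $S$ is not a match, by definition. If $x_i\neq0$, then $f(\mathbf 0)\ne0$, so the zero set of $f$ is empty or an affine hyperplane, and $\mathbf u$ almost surely misses it. □

*Proof.* (Theorem 1) Suppose $|\Omega_k|>r_k$ for all $k\ge1$. Estimate the $k$-th block by the union of the $k$-matches, and declare all remaining entries outliers. By Lemma 1, in any model the $k$-th estimate is almost surely that model's $k$-th block if this block has more than $r_k$ elements, and is empty otherwise. So the rule almost surely returns $P$ in the given model. Since $\Omega_1,\dots,\Omega_K$ are nonempty, it almost surely does not return $P$ in a model with any other partition.

Conversely, suppose $0<|\Omega_k|\le r_k$ for some $k\geq1$. Then $\mathbf U^k_{\Omega_k}$ almost surely has full row rank, so (2) reads $\mathbf x_{\Omega_k}=\mathbf g_{\Omega_k}$. In the Gaussian version, these entries are thus standard normals, independent of each other and of the rest of the data. The very same distribution therefore satisfies **A0**–**A2** for the partition $P'\neq P$ that moves one index from $\Omega_k$ to $\Omega_0$. A rule identifying $P$ would have to return $P$ with probability 0 under this distribution. By $(\ast)$, it would then return $P$ with probability 0 under the given model, a contradiction. □

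**Remark 3.** *The converse persists when the block sizes are known, provided there is somewhere to exchange an entry. Suppose $\Omega_0\neq\emptyset$ and $\nu$ is standard Gaussian, or a second block satisfies $0<|\Omega_\ell|\le r_\ell$. Then the same proof works with an index swapped between $\Omega_k$ and that block. Some possibility of relabeling is indispensable: if $K=1$ and outliers are ruled out in advance, then $\Omega_1=[d]$ whatever $r_1$ is.*

*Proof.* (Corollary 1) The set $\Omega_k\cap\Omega$ fits $\mathbb U^k$, and by Lemma 1 it indexes no zero entries. Let $T$ be a qualifying set that is at least as large. Then $|T|>r_k$, and all subsets of $T$ with $r_k+1$ elements are $k$-matches. Lemma 1 gives $T\subset\Omega_k\cap\Omega$, so the two sets are equal.

Without outliers or missing entries, $\mathbf x$ has no zero entries, so any fitting split has $|T_k|\le|\Omega_k|$ for every $k$. Both sides sum to $d$. Hence equality holds throughout, and $T_k=\Omega_k$ for every $k$. □
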